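\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\RR}{E^{\mathrm{RR}}}
\newcommand{\EIG}{E^{\mathrm{eig}}}
\newcommand{\NUG}{E^{\mathrm{nug}}}

\begin{document}

\title{Sharp Rates for Rayleigh--Ritz Conditioning of Mat\'ern Gaussian Processes on a Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process can be conditioned on its values over a whole subset of the input space, but the resulting mean and covariance involve reproducing kernel Hilbert space inner products that must be approximated. Brown, Kiessler and Nicholson use the Rayleigh--Ritz method with Legendre polynomials, report that it improves on pseudo-observations, and leave rates of convergence open. We find the rates for a Mat\'ern process of any smoothness $\nu>0$ that is known on a line segment. With $N$ polynomials and exact integration, the error in the inner product of two analytic functions is $(\nu+\frac12)^2BN^{-2}+o(N^{-2})$. The coefficient $B$ comes from the two endpoints, and it is positive for the conditional variance at almost every location off the segment. At those locations, therefore, smoothness never improves the order. Exact eigenfunctions do worse there, with order $N^{-1}$, and a nugget $\delta$ costs order $\delta^{1/(2\nu+1)}$; we find both constants. Graded pseudo-observations do better. They reach $N^{-2\nu-1}$, which is optimal among point designs at locations off the line containing the segment. A basis adapted to the endpoints converges geometrically. Under a nondegeneracy condition, a weaker form of the $N^{-2}$ barrier holds for every stationary kernel with a radially nonincreasing spectral density and almost every dilate of a convex body.
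\end{abstract}

\section{Introduction}\label{sec:intro}

Gaussian processes (GPs) are standard surrogates for expensive computer models. Sometimes the output of such a model is known in advance on an entire set $T_0$ of inputs, such as a face of the design region. The usual way to use this knowledge is to scatter pseudo-observations over $T_0$. Brown, Kiessler and Nicholson \cite{BKN} condition on all of $T_0$ instead, and call the result the projected kernel Gaussian process (pkGP). For a centered prior with kernel $k$ and known values $g$, its mean and covariance are
\begin{equation}\label{eq:pkgp}
\mu_0(t)=\langle k_t,g\rangle_{\cH(T_0)},\qquad k_0(s,t)=k(s,t)-\langle k_s,k_t\rangle_{\cH(T_0)}.
\end{equation}
Here $\cH(T_0)$ is the reproducing kernel Hilbert space (RKHS) of $k$ on $T_0$, and $k_t$ is the restriction of $k(\cdot,t)$.

The inner products in \eqref{eq:pkgp} are computed in \cite{BKN} from Rayleigh--Ritz (RR) approximations to the eigenfunctions of the covariance operator, using Legendre polynomials and possibly a nugget. One of the examples there has a Mat\'ern prior and takes $T_0$ to be the diagonal of a square. In it, RR predicts better than kriging with pseudo-observations. We ask how accurate this scheme can be, and whether its advantage survives when the pseudo-observations are placed well.

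Both answers depend on the ends of the segment. The exact kriging weights are singular there, and the singularity grows stronger as the kernel grows smoother. Its strength cancels the benefit of smoothness exactly: after whitening, the singularity is always a jump. The leading error of RR is the cost of resolving this jump, which we compute.

\paragraph{Related Work}
The RR approximation of RKHS inner products, with its convergence, is due to \cite{Oya}. Convergence of finitely conditioned GPs to an infinitely conditioned one is proved in \cite{BKN,Steinwart}, and \cite{BKN} closes by asking for rates.

The nearest quantitative results concern other operators. For boundary integral equations on open arcs and polygons, polynomial Galerkin methods have twice the order of uniform meshes \cite{StephanSuri}, and two-sided order estimates are known \cite{GuoHeuer}. Singularities in such problems are commonly treated by mesh grading \cite{vPS}. The endpoint exponent that we use belongs to the Wiener--Hopf theory of pseudodifferential equations; see \cite{Grubb}. For the fractional Laplacian on an interval, \cite{ABBM} factor the solution into a weight and an analytic function and obtain geometric convergence. Our Theorem \ref{thm:geo} carries their idea over to Mat\'ern kernels.

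In statistics, the order attained by optimal point designs is classical when the weights are regular \cite{SY,Ritter}, and endpoint derivatives are known to enter best linear estimators \cite{DPZ}. Our proofs also use M\"untz's distance formula \cite{BE}, Wiener's spectral factorization \cite{Wiener}, and a translation argument in the spirit of Pohozaev identities \cite{RS}. To our knowledge, the asymptotic equalities in Theorems \ref{thm:rr}, \ref{thm:nug} and \ref{thm:eig} for general $\nu$, and the lower bound in Theorem \ref{thm:general}, are new.

\paragraph{Contributions}
Let $k$ be the Mat\'ern kernel \eqref{eq:matern} with any $\nu>0$, let $T_0\subset\R^d$ be a unit segment, and fix $t\notin T_0$. The table shows how much each approximation, with integrals evaluated exactly, adds to the conditional variance $k_0(t,t)$. The same number $B=B(k_t)$ appears throughout, and it is positive for almost every $t$. The number $\rho(t)>1$ is given in Subsection \ref{sec:geo}.

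\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lll}
\hline
Approximation & Excess variance at $t$ & Theorem\\ \hline
Nugget $\delta$ & $\big(B/\sin\frac{\pi}{2\nu+1}+o(1)\big)\,\delta^{1/(2\nu+1)}$ & \ref{thm:nug}\\
$N$ exact eigenfunctions & $\big((2\nu+1)\pi^{-2}B+o(1)\big)N^{-1}$ & \ref{thm:eig}\\
RR, $N$ Legendre polynomials & $\big((\nu+\frac12)^2B+o(1)\big)N^{-2}$ & \ref{thm:rr}\\
Best $N$ points ($t$ off the line) & $\asymp N^{-2\nu-1}$ & \ref{thm:points}\\
$N$ adapted functionals & at most $\rho(t)^{-2N+o(N)}$ & \ref{thm:geo}\\ \hline
\end{tabular}
\end{center}

Thus, wherever $B>0$, polynomial RR saturates at order two, and it is a full order more accurate than the eigenfunction expansion that it is meant to imitate. For every $\nu>1/2$ it is overtaken by an explicit set of pseudo-observations. Functional information does beat all point designs at locations off the line, but a different basis is needed for this. Theorem \ref{thm:general} shows that the barrier extends beyond Mat\'ern kernels and segments, and that it applies to some infinitely differentiable kernels.

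Section \ref{sec:prelim} expresses each error as a distance. Section \ref{sec:general} analyzes the approximations proposed in \cite{BKN}, and Section \ref{sec:faster} gives the faster ones. Section \ref{sec:example} returns to the diagonal example, and Section \ref{sec:final} concludes. Technical proofs are collected in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and Overview}

Except in Subsection \ref{sec:beyond}, we take $T_0=\{x\be:x\in I\}\subset\R^d$, where $I=[0,1]$ and $\be$ is the first coordinate vector, and we identify $T_0$ with $I$. The kernel is $k(s,t)=k(|s-t|)$, where
\begin{equation}\label{eq:matern}
k(r)=\frac{1}{\sqrt{\pi}\,\Gamma(\sigma)}\Big(\frac{r}{2\kappa}\Big)^{\nu}K_\nu(\kappa r),\qquad \sigma=\nu+\tfrac12,\quad\kappa>0.
\end{equation}
Other lengths and variances reduce to this case by scaling. On the line through $T_0$, the kernel has Fourier transform $(\kappa^2+\omega^2)^{-\sigma}$, so its RKHS there is the Sobolev space $H^\sigma(\R)$. We put $m=\lfloor\sigma\rfloor+1$. Constants $C$ and $c$ may depend on the kernel and on the functions under discussion, but not on $N$ or $\delta$.

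Write $D=d/dx$, and let $\Lambda_\pm^a$ be the Fourier multiplier $(\kappa\pm i\omega)^a$. For $a>0$, the operator $\Lambda_+^{-a}$ is convolution with
$$h_a(x)=e^{-\kappa x}x_+^{a-1}/\Gamma(a),$$
and $\Lambda_-^{-a}$ is convolution with $h_a(-x)$. We give $H^{-\sigma}(\R)$ the norm $\|w\|=\|\Lambda_+^{-\sigma}w\|_2$, with inner product $\langle\cdot,\cdot\rangle$. Thus $\|w\|^2$ is the variance of the functional $w$ applied to the process. The reflection $w^\vee(x)=w(1-x)$ preserves this norm.

Let $\cW$ consist of the elements of $H^{-\sigma}(\R)$ supported in $I$. Shrinking supports and mollifying shows that $C_c^\infty(0,1)$ is dense in $\cW$. Hence $\cW$ is the closed span of the point masses in $I$, and $w\mapsto(k*w)|_I$ is an isometry of $\cW$ onto $\cH(T_0)=H^\sigma(0,1)$.

\begin{definition}
For $g\in\cH(T_0)$, the \emph{weight} $w_g\in\cW$ is the solution of $k*w_g=g$ on $I$. The \emph{whitened weight} is $u_g=\Lambda_+^{-\sigma}w_g$, an element of $L^2(\R)$ that vanishes on $(-\infty,0)$.
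\end{definition}

We call $g$ \emph{analytic} if it is real on $I$ and holomorphic in a complex neighborhood of $I$. Every section $k_t$ with $t\notin T_0$ is analytic.

We also need the distributions $\Phi_b$, equal to $x_+^{b-1}/\Gamma(b)$ for $b>0$ and defined for all real $b$ by $\Phi_{b-1}=D\Phi_b$. Each $\Phi_b$ is homogeneous of degree $b-1$ and has Laplace transform $z^{-b}$. Moreover, $\Phi_b*\Phi_c=\Phi_{b+c}$ and $x\Phi_b=b\Phi_{b+1}$. For $r$ supported in $[0,\infty)$, set $D^\sigma r=\Phi_{-\sigma}*r$. On $L^2$ this is the multiplier $(i\omega)^\sigma$.

\subsection{Finite Approximations}

Suppose that we condition on the functionals in a finite-dimensional space $\cV\subset\cW$, and let $P$ be the orthogonal projection onto $\cV$. This replaces $\langle f,g\rangle_{\cH(T_0)}$ by $\langle Pw_f,Pw_g\rangle$, with error
$$E_\cV(f,g)=\langle w_f-Pw_f,\;w_g-Pw_g\rangle .$$
By \eqref{eq:pkgp}, the covariance is then too large by $E_\cV(k_s,k_t)$, and the mean is too small by $E_\cV(k_t,g)$. For any symmetric bilinear form we abbreviate $E(g,g)$ to $E(g)$. By polarization, our asymptotic formulas need only be proved for $f=g$.

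Let $K$ be the integral operator of $k$ on $L^2(I)$. Given a trial space in $L^2(I)$, the RR method produces an orthonormal basis $\tilde e_i$ of it with $\int\tilde e_jK\tilde e_i=\tilde\lambda_i\delta_{ij}$. Algorithm 1 of \cite{BKN}, with nugget $\delta\ge0$, approximates $\|g\|^2_{\cH(T_0)}$ by the sum in the next lemma.

\begin{lemma}\label{lem:var}
For $g\in\cH(T_0)$,
$$\|g\|_{\cH(T_0)}^2-\sum_{i\le n}\frac{(\int g\tilde e_i)^2}{\tilde\lambda_i+\delta}
=\min\big\{\|w_g-\xi\|^2+\delta\|\xi\|_2^2:\ \xi\in\mathrm{Span}(\tilde e_1,\dots,\tilde e_n)\big\}.$$
The same holds for the exact eigenpairs $(\lambda_i,e_i)$ of $K$, including $n=\infty$ when $\delta>0$.
\end{lemma}
\begin{proof}
At $\xi=\sum c_i\tilde e_i$ the objective is $\|g\|^2_{\cH(T_0)}-2\sum c_i\int g\tilde e_i+\sum(\tilde\lambda_i+\delta)c_i^2$. Minimize over each $c_i$.
\end{proof}

Let $\cP_N$ be the polynomials of degree less than $N$ on $I$, extended by zero. By the lemma, RR with $N$ Legendre polynomials, no truncation and no nugget has error $\RR_N=E_{\cP_N}$. We write $\EIG_N$ for the error from the $N$ leading exact eigenfunctions, and $\NUG_\delta$ for the error from using all of them with nugget $\delta$. The lemma also shows that any truncation of the Legendre scheme with nugget $\delta>0$ has error at least
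\begin{equation}\label{eq:max}
\max\{\RR_N(g),\ \NUG_\delta(g)\}.
\end{equation}

\section{General Results}\label{sec:general}

\subsection{Behavior at the Endpoints}

Set $M=m+2$. Fix a function $\zeta\in C_c^{m+1}(\R)$ that equals $(1-x)^M$ on $[-1,1]$ and vanishes on $[1,\infty)$. For locally square integrable $r$ supported in $[0,\infty)$, define
$$Zr=\zeta D^\sigma r .$$
Say that a bounded sequence in $L^2(0,\infty)$ \emph{concentrates} if its norm in $L^2(\eta,\infty)$ tends to zero for every $\eta>0$. Such a sequence tends to zero weakly, and also in $L^1(0,1)$ by the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:Z}
The distribution $Zr$ belongs to $\cW$, depends only on $r|_I$, and satisfies $\|Zr\|\le C\|r\|_{L^2(I)}$. If $(r_j)$ concentrates, then
$$\|Zr_j-\Lambda_+^\sigma r_j\|\to0\qquad\text{and}\qquad\langle\Lambda_+^\sigma r_j,(\Lambda_+^\sigma r_j)^\vee\rangle\to0 .$$
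\end{lemma}
\begin{proof}
See Appendix \ref{app:Z}.
\end{proof}

\begin{lemma}\label{lem:structure}
Let $g$ be real on $I$ and holomorphic in an open convex set $\Omega\supset I$.
\begin{enumerate}
\item[(a)] The limits $A_0(g)=u_g(0+)$ and $A_1(g)=u_{g^\vee}(0+)$ exist, and $|A_i(g)|\le C\|g\|_{C^m(I)}$ with $C$ independent of $g$.
\item[(b)] There are polynomials $U_0,U_1$ on $[0,\infty)$ with $U_i(0)=A_i(g)$, and a function $\varphi\in C^2(\R)$ supported in $I$, such that
\begin{equation}\label{eq:decomp}
w_g=ZU_0+(ZU_1)^\vee+\varphi .
\end{equation}
\item[(c)] On $(0,1)$ we have $w_g=(x(1-x))^{-\sigma}\phi_g$, with $\phi_g$ holomorphic in $\Omega$. If $\sigma$ is not an integer, then $w_g=\Psi\phi_g$ on $\R$, where $\Psi\in\cW$ is the Hadamard finite part of $1_I(x(1-x))^{-\sigma}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:structure}.
\end{proof}

The two jumps $A_0$ and $A_1$ enter our results through the form
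$$B(f,g)=A_0(f)A_0(g)+A_1(f)A_1(g).$$

\begin{proposition}\label{prop:positive}
We have $B(k_t)>0$ for all $t\in\R^d\setminus T_0$ outside a relatively closed set of Lebesgue measure zero.
\end{proposition}
\begin{proof}
See Appendix \ref{app:positive}.
\end{proof}

\subsection{Saturation of the Rayleigh--Ritz Method}

Near $0$, whitening turns the weight into a constant and turns $x^j$ into roughly a multiple of $x^{\sigma+j}$. This leads to an approximation problem that can be solved exactly.

\begin{theorem}\label{thm:rr}
For every $\nu>0$ and all analytic $f$ and $g$,
$$\lim_{N\to\infty}N^2\RR_N(f,g)=(\nu+\tfrac12)^2B(f,g).$$
\end{theorem}

\begin{proof}
Let $\mathcal M_n=\mathrm{Span}\{x^{\sigma+j}:0\le j<n\}\subset L^2(I)$. M\"untz's formula \cite{BE} gives, for integers $l\ge0$,
\begin{equation}\label{eq:muntz}
\mathrm{dist}(x^l,\mathcal M_n)=\frac1{\sqrt{2l+1}}\prod_{j<n}\frac{|\sigma+j-l|}{\sigma+j+l+1}=O(n^{-2l-1}).
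\end{equation}
Let $r_n$ be the residual of the constant $1$ after projection onto $\mathcal M_n$, extended by zero. For $l=0$ the product telescopes, so
\begin{equation}\label{eq:rn}
\|r_n\|_2=\frac{\sigma}{n+\sigma}.
\end{equation}

We first show that $(nr_n)$ concentrates. The function $\int_0^1r_n(x)x^z\,dx$ is rational in $z$ and vanishes at infinity. It has at most simple poles at $-1$ and at the points $-1-\sigma-j$, with residue $1$ at $-1$, and it vanishes at the points $\sigma+j$. These properties determine it:
$$\int_0^1r_n(x)x^z\,dx=\frac{\sigma}{n+\sigma}\,\frac1{z+1}\prod_{j<n}\frac{\sigma+j-z}{\sigma+j+1+z}.$$
On the line $z=-\frac12+iy$ the product has modulus one. For fixed $y$ it is asymptotic to
$$n^{-2iy}\,\Gamma(\sigma+\tfrac12+iy)/\Gamma(\sigma+\tfrac12-iy).$$
Replacing $r_n(x)$ by $r_n(x/n^2)$ multiplies the transform by $n^{1+2iy}$. By dominated convergence and Plancherel's theorem for the Mellin transform, $r_n(\cdot/n^2)$ converges in $L^2(0,\infty)$. Hence $(nr_n)$ concentrates.

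Next we reduce $w_g$ modulo $\cP_N$. Take $n=N-M$. Since $Z\Phi_{\sigma+j+1}=\zeta\Phi_{j+1}$, the operator $Z$ maps $\mathcal M_n$ into $\cP_N$. By \eqref{eq:muntz} and Lemma \ref{lem:Z}, $ZU_0-A_0(g)Zr_n$ lies within $O(N^{-3})$ of $\cP_N$. The same holds at the other endpoint. By Jackson's theorem, $\varphi$ lies within $O(N^{-2})$ of $\cP_N$. Also $\|r_n-r_N\|_2^2=\|r_n\|_2^2-\|r_N\|_2^2=O(N^{-3})$. Put $F_N=\Lambda_+^\sigma r_N$. Then \eqref{eq:decomp} and Lemma \ref{lem:Z} provide $p_N\in\cP_N$ such that
\begin{equation}\label{eq:reduce}
\|w_g-p_N-A_0(g)F_N-A_1(g)F_N^\vee\|=o(N^{-1}).
\end{equation}

It remains to show that polynomials cannot remove any appreciable part of $F_N$. Let $p\in\cP_N$ and $v=\Lambda_+^{-\sigma}p$. Expanding $(1+\kappa/z)^\sigma$ in the Laplace variable gives
$$\Phi_\sigma*p=v+b*v,\qquad b=\sum_{j\ge1}\binom{\sigma}{j}\kappa^j\Phi_j,$$
and $b$ is bounded on $I$. The restriction of $\Phi_\sigma*p$ to $I$ lies in $\mathcal M_N$, so it is orthogonal to $r_N$. Therefore
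$$|\langle F_N,p\rangle|=\Big|\int_0^1r_Nv\Big|=\Big|\int_0^1r_N\,(b*v)\Big|\le C\|r_N\|_{L^1}\|p\|=o(N^{-1})\|p\|,$$
uniformly in $p$. The projections of $F_N$ and $F_N^\vee$ onto $\cP_N$ thus have norm $o(N^{-1})$. By \eqref{eq:reduce}, the residual of $w_g$ is $A_0(g)F_N+A_1(g)F_N^\vee+o(N^{-1})$. Finally, $\|F_N\|=\|F_N^\vee\|=\sigma/(N+\sigma)$ by \eqref{eq:rn}, and $\langle F_N,F_N^\vee\rangle=o(N^{-2})$ by Lemma \ref{lem:Z}.
\end{proof}

\subsection{Other Kernels and Convex Sets}\label{sec:beyond}

The constant in Theorem \ref{thm:rr} depends on the Mat\'ern form, but the barrier comes from stationarity. In this subsection only, $k$ is a continuous stationary kernel on $\R^{d_0}$ whose spectral density is $\varrho(|\omega|)$, with $\varrho$ nonincreasing. This covers the Mat\'ern, power exponential and rational quadratic families, which are scale mixtures of squared exponentials.

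Let $\cH$ be the RKHS on $\R^{d_0}$, and let $\mathcal C\subset\R^{d_0}$ be a compact convex set with $0$ in its interior. For $T_0=L\mathcal C$, let $\cP_N$ be the polynomials on $T_0$ of total degree less than $N$, extended by zero. Let $\RR_N$ be the corresponding RR error.

\begin{theorem}\label{thm:general}
Suppose that $g$ and $\partial_1g$ belong to $\cH$. For almost every $L>0$, with $T_0=L\mathcal C$,
$$\langle g,\partial_1g\rangle_{\cH(T_0)}\ne0\quad\Longrightarrow\quad\sum_{N\ge1}\RR_N(g)^{1/2}=\infty .$$
In that case $\RR_N(g)$ is not $O(N^{-2}(\log N)^{-2-\eta})$ for any $\eta>0$.
\end{theorem}

\begin{proof}
Write $\tau_hf=f(\cdot-h)$. We first prove that
\begin{equation}\label{eq:bernstein}
\|\tau_h(k*p)-k*p\|_\cH\le CN|h|^{1/2}\|k*p\|_\cH,\qquad p\in\cP_N .
\end{equation}
Markov's inequality on a convex body states that $\|\nabla p\|_{L^2(T_0)}\le CN^2\|p\|_2$ \cite{Goet}. Together with the trace inequality, it bounds the total variation of $p|p|$ on $\R^{d_0}$ by $CN^2\|p\|_2^2$. Since $(a-b)^2\le2\big|a|a|-b|b|\big|$ for real $a$ and $b$, we get
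\begin{equation}\label{eq:shift}
\|\tau_hp-p\|_2^2\le CN^2|h|\,\|p\|_2^2 .
\end{equation}
Averaging over $h\sim\mathcal N(0,R^{-2}\mathrm{Id})$ yields $\int_{|\omega|>R}|\hat p|^2\le CN^2R^{-1}\int|\hat p|^2$. So for a suitable $C_1$ and all $R\ge C_1N^2$, the ball $|\omega|\le R$ carries at least half of $\int|\hat p|^2$. For such $R$, \eqref{eq:shift} gives
$$\int_{|\omega|\le R}|e^{ih\cdot\omega}-1|^2|\hat p|^2\le CN^2|h|\int_{|\omega|\le R}|\hat p|^2 .$$
For $R<C_1N^2$ the same bound follows from $|e^{ih\cdot\omega}-1|^2\le2|h||\omega|$. The superlevel sets of the spectral density are centered balls, so integrating over the levels proves \eqref{eq:bernstein}.

For a compact set $A$, let $Q_A$ be the orthogonal projection of $\cH$ onto the closed span of $\{k(\cdot,x):x\in A\}$. The function $W(L)=\|Q_{L\mathcal C}\,g\|_\cH^2$ is nondecreasing, so it has a finite derivative almost everywhere. Fix such an $L$, put $G=Q_{T_0}g$, and suppose that the series in the theorem converges.

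Telescoping the RR projections gives $G=\sum_{j\ge0}k*q_j$ with $q_j\in\cP_{2^j}$. Since $\RR_N(g)$ is nonincreasing, $\sum2^j\|k*q_j\|_\cH<\infty$. For each fixed $j$,
$$\|\tau_h(k*q_j)-k*q_j\|_\cH\le k(0)^{1/2}\|\tau_hq_j-q_j\|_{L^1}=O(|h|).$$
By \eqref{eq:bernstein} and dominated convergence, $\|\tau_hG-G\|_\cH=o(|h|^{1/2})$.

Now let $G_\epsilon=Q_{T_0-\epsilon\be}\,g=\tau_{-\epsilon\be}Q_{T_0}\tau_{\epsilon\be}\,g$. Because $\tau_{\epsilon\be}g=g-\epsilon\partial_1g+o(\epsilon)$ in $\cH$, we have $\|G-G_\epsilon\|_\cH=o(\sqrt\epsilon)$ and
\begin{equation}\label{eq:flux}
\|G\|_\cH^2-\|G_\epsilon\|_\cH^2=2\epsilon\langle g,\partial_1g\rangle_{\cH(T_0)}+o(\epsilon).
\end{equation}
For some $c>0$, both $T_0$ and $T_0-\epsilon\be$ contain $(L-c\epsilon)\mathcal C$. Let $G^\circ_\epsilon=Q_{(L-c\epsilon)\mathcal C}\,g$, so that $\|G-G^\circ_\epsilon\|_\cH^2=W(L)-W(L-c\epsilon)=O(\epsilon)$. By the Pythagorean theorem, the left side of \eqref{eq:flux} equals $\|G-G_\epsilon^\circ\|_\cH^2-\|G_\epsilon-G_\epsilon^\circ\|_\cH^2$. Its modulus is at most
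$$\|G-G_\epsilon\|_\cH\big(2\|G-G^\circ_\epsilon\|_\cH+\|G-G_\epsilon\|_\cH\big)=o(\epsilon).$$
Hence $\langle g,\partial_1g\rangle_{\cH(T_0)}=0$.
\end{proof}

\paragraph{Remarks}
Suppose that $\R^{d_0}$ is a coordinate subspace of the domain of a mean square differentiable stationary GP, and that $g=k(\cdot,t)$. Then $2\langle g,\partial_1g\rangle_{\cH(T_0)}$ is the derivative of $k_0(t,t)$ with respect to $t_1$. The condition in the theorem thus asks that the conditional variance have nonzero slope parallel to $T_0$. It fails for analytic kernels such as the squared exponential, for which $T_0$ determines the process on all of $\R^{d_0}$.

On the other hand, suppose that $\varrho(r)\ge c\exp(-r^\alpha)$ with $\alpha<1$, which allows infinitely differentiable kernels. We may then take $g$ to be $e^{x_1}$ times a Gevrey cutoff equal to one near $T_0$. The inner product is $\|g\|^2_{\cH(T_0)}>0$, so the barrier applies to the data $e^{x_1}$ for almost every $L$.

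\subsection{Practical Considerations: Nuggets and Exact Eigenfunctions}

We return to the Mat\'ern kernel on a segment. For the nugget, a Wiener filtering problem on the half-line takes the place of the M\"untz problem.

\begin{lemma}\label{lem:wiener}
There exist $R,S\in L^2(0,\infty)$ such that
$$\Phi_{1-\sigma}=D^\sigma R+S,\qquad \|R\|_2^2+\|S\|_2^2=\frac1{\sin(\pi/2\sigma)},$$
and $\int RV=\int SD^\sigma V$ for every $V\in H^\sigma(\R)$ supported in $[0,\infty)$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:wiener}.
\end{proof}

\begin{theorem}\label{thm:nug}
For every $\nu>0$ and all analytic $f$ and $g$,
$$\lim_{\delta\downarrow0}\delta^{-1/(2\nu+1)}\NUG_\delta(f,g)=\frac{B(f,g)}{\sin(\pi/(2\nu+1))}.$$
\end{theorem}

\begin{proof}
Put $\epsilon=\delta^{1/2\sigma}$. By Lemma \ref{lem:var}, $\NUG_\delta(g)$ is the squared distance in $H^{-\sigma}(\R)\oplus L^2(\R)$ from $(w_g,0)$ to the closed subspace
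$$\mathcal N=\{(\xi,-\epsilon^\sigma\xi):\xi\in L^2(I)\},$$
which is invariant under reflection. Let $R_\epsilon=R(\cdot/\epsilon)$ and $S_\epsilon=S(\cdot/\epsilon)$. Both concentrate after division by $\sqrt\epsilon$.

By scaling, $\Phi_{1-\sigma}=D^\sigma R_\epsilon+\epsilon^{-\sigma}S_\epsilon$. Convolving with $\Phi_j$ and multiplying by $\zeta$ gives
$$(Z\Phi_{j+1},0)\equiv\big(Z(\Phi_j*R_\epsilon),\ \zeta\,(\Phi_j*S_\epsilon)\big)\pmod{\mathcal N},\qquad j=0,1,\dots$$
For $j\ge1$ the right side has norm at most $C(\|R_\epsilon\|_{L^1(I)}+\|S_\epsilon\|_{L^1(I)})=o(\sqrt\epsilon)$. For $j=0$, Lemma \ref{lem:Z} shows that it is $F_\epsilon+o(\sqrt\epsilon)$, where $F_\epsilon=(\Lambda_+^\sigma R_\epsilon,S_\epsilon)$. Also $(\varphi,0)\equiv(0,\epsilon^\sigma\varphi)=o(\sqrt\epsilon)$, since $\sigma>\frac12$. By \eqref{eq:decomp},
$$(w_g,0)\equiv A_0(g)F_\epsilon+A_1(g)F_\epsilon^\vee+o(\sqrt\epsilon)\pmod{\mathcal N}.$$

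Given $\xi\in L^2(I)$, put $V=\Lambda_+^{-\sigma}\xi$. By Lemma \ref{lem:wiener} and scaling, the inner product of $F_\epsilon$ with $(\xi,-\epsilon^\sigma\xi)$ is
$$\int R_\epsilon V-\epsilon^\sigma\int S_\epsilon\Lambda_+^\sigma V=\epsilon^\sigma\int S_\epsilon\,(D^\sigma-\Lambda_+^\sigma)V .$$
Since $(i\omega)^\sigma/(\kappa+i\omega)^\sigma\to1$ as $|\omega|\to\infty$,
$$\sup_\omega\frac{\epsilon^\sigma|(i\omega)^\sigma-(\kappa+i\omega)^\sigma|}{(1+\epsilon^{2\sigma}|\kappa+i\omega|^{2\sigma})^{1/2}}\to0 .$$
The inner product is therefore $o(\sqrt\epsilon)$ times the norm of $(\xi,-\epsilon^\sigma\xi)$, uniformly in $\xi$. So the residual of $(w_g,0)$ is $A_0(g)F_\epsilon+A_1(g)F_\epsilon^\vee+o(\sqrt\epsilon)$. The vectors $F_\epsilon$ and $F_\epsilon^\vee$ have squared norm $\epsilon/\sin(\pi/2\sigma)$. Their inner product is $o(\epsilon)$, by Lemma \ref{lem:Z} and the concentration of $S_\epsilon/\sqrt\epsilon$.
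\end{proof}

The nugget error is a Stieltjes transform of the spectral coefficients of $g$, so it also determines the error from exact eigenfunctions.

\begin{theorem}\label{thm:eig}
For every $\nu>0$ and all analytic $f$ and $g$,
$$\lim_{N\to\infty}N\EIG_N(f,g)=\frac{2\nu+1}{\pi^2}B(f,g).$$
\end{theorem}

\begin{proof}
Let $\theta=1/(2\sigma)\in(0,1)$, $y_n=1/\lambda_n$, $a_n=y_n(\int ge_n)^2$ and $U(x)=\sum_{y_n\le x}a_ny_n$. Then
$$\EIG_N(g)=\sum_{n>N}a_n,\qquad \NUG_{1/x}(g)=\int\frac{dU(y)}{x+y}.$$
Karamata's theorem \cite[Theorem 1.7.4]{BGT} states that if $x^\theta\int(x+y)^{-1}dU(y)\to c$ as $x\to\infty$, then $x^{\theta-1}U(x)\to c/(\Gamma(\theta)\Gamma(2-\theta))$. (For $c=0$ this is immediate from monotonicity.) By Theorem \ref{thm:nug}, the latter limit is $B(g)/(\pi(1-\theta))$. Integration by parts gives
$$x^\theta\sum_{y_n>x}a_n=x^\theta\int_{(x,\infty)}\frac{dU(y)}{y}\longrightarrow\frac{B(g)}{\pi\theta}.$$
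The eigenvalues satisfy $\lambda_N\sim(\pi N)^{-2\sigma}$ \cite{Widom}. Taking $x=(1\pm\eta)(\pi N)^{2\sigma}$ and letting $\eta\downarrow0$ yields $N\EIG_N(g)\to B(g)/(\pi^2\theta)$.
\end{proof}

\paragraph{Remarks}
By \eqref{eq:max}, when $B(g)>0$ no choice of truncation or nugget improves on Theorem \ref{thm:rr}. Merely keeping the order $N^{-2}$ requires $\delta=O(N^{-4\nu-2})$.

\section{Faster Computation of RKHS Inner Products}\label{sec:faster}

\subsection{Pseudo-Observations}

For a finite set $X\subset I$, let $E_X$ be the error from pseudo-observations at $X$. By duality,
\begin{equation}\label{eq:dual}
E_X(g)^{1/2}=\sup\{|w_g(v)|:\ \|v\|_{H^\sigma(\R)}\le1,\ v|_X=0\},
\end{equation}
where $H^\sigma(\R)$ carries the RKHS norm.

\begin{theorem}\label{thm:points}
Let $g$ be analytic.
\begin{enumerate}
\item[(a)] Fix $q>2\nu+1$. Let $X$ consist of the points $\frac12(j/n)^q$, $0\le j\le n$, and their reflections about $\frac12$, so that $N=2n+1$. Then $E_X(g)\le CN^{-2\nu-1}$.
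\item[(b)] If $\phi_g\not\equiv0$, then $E_X(g)\ge cN^{-2\nu-1}$ for every set $X$ of $N\ge1$ points, with $c>0$. This applies to $g=k_t$ whenever $t$ is off the line containing $T_0$.
\item[(c)] For the evenly spaced design $X=\{j/(N-1):0\le j<N\}$,
$$\liminf_{N\to\infty}NE_X(g)\ge\frac12\Big(\frac{2\nu-1}{2\nu+1}\Big)^2B(g).$$
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{app:points}.
\end{proof}

\subsection{A Basis Adapted to the Endpoints}\label{sec:geo}

Lemma \ref{lem:structure}(c) suggests building the singularity into the trial space. If $\sigma$ is not an integer, let
$$\cV_N=\{\Psi p:\deg p<N\}.$$
If $\sigma$ is an integer and $N>2\sigma$, let $\cV_N$ be the span of $\cP_{N-2\sigma}$ and the derivative evaluations of orders $0,\dots,\sigma-1$ at both endpoints. In either case $\cV_N$ is an $N$-dimensional subspace of $\cW$, and it depends on neither the prediction location nor $\kappa$.

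For $\rho>1$, let $\Omega_\rho$ be the interior of the ellipse $|z|+|z-1|=(\rho+\rho^{-1})/2$. For $t\notin T_0$, define $\rho(t)>1$ by
$$\tfrac12\big(\rho(t)+\rho(t)^{-1}\big)=|t|+|t-\be|.$$

\begin{theorem}\label{thm:geo}
If $g$ is real on $I$ and holomorphic in $\Omega_\rho$, then $\limsup_N E_{\cV_N}(g)^{1/N}\le\rho^{-2}$. For $g=k_t$ with $t\notin T_0$, one may take $\rho=\rho(t)$.
\end{theorem}

\begin{proof}
Let $1<\rho'<\rho$. Truncating the Chebyshev series approximates a function holomorphic in $\Omega_\rho$ to within $O(\rho'^{-N})$ in $C^m(I)$, using degree less than $N$.

If $\sigma$ is not an integer, apply this to $\phi_g$. Compactly supported $C^m$ functions are multipliers of $H^{-\sigma}(\R)$, so $\|\Psi(\phi_g-p)\|\le C\|\phi_g-p\|_{C^m(I)}$.

If $\sigma$ is an integer, then $w_g=(\kappa^2-D^2)^\sigma(k*w_g)$. Hence $w_g-1_I(\kappa^2-D^2)^\sigma g$ is an element of $H^{-\sigma}(\R)$ supported at the endpoints. It is therefore a combination of derivative evaluations of order less than $\sigma$, and it remains only to approximate $(\kappa^2-D^2)^\sigma g$ by polynomials.

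Finally, let $y$ be the distance from $t$ to the line. Then $k_t(x)=k(\sqrt{(x-t_1)^2+y^2})$, and $k(r)$ is an entire function of $\log r$. The zeros $t_1\pm iy$ of the quadratic lie on the boundary of $\Omega_{\rho(t)}$, so $k_t$ is holomorphic inside.
\end{proof}

\section{An Example: Diagonal Conditions}\label{sec:example}

The numerical experiments in \cite[Section 5]{BKN} use $\nu=3/2$, for which the coefficient $B$ is explicit. Rescale the diagonal to unit length. Then $\sigma=2$ and $k(r)=(1+\kappa r)e^{-\kappa r}/(4\kappa^3)$. Since $u_g=(\kappa-D)^2g$ on $(0,1)$, differentiation gives
$$A_0(k_t)=\frac{(|t|-t_1)^2}{4|t|}\,e^{-\kappa|t|},\qquad
A_1(k_t)=\frac{(|t-\be|+t_1-1)^2}{4|t-\be|}\,e^{-\kappa|t-\be|}.$$
These do not vanish together off $T_0$, so $B=B(k_t)>0$ at every $t\notin T_0$.

The excess variance of the Legendre scheme is asymptotic to $4BN^{-2}$. For evenly spaced pseudo-observations it is at least $(B/8+o(1))N^{-1}$, which is consistent with the advantage reported in \cite{BKN}. Grading the same number of points with $q=5$ reverses the comparison and gives $O(N^{-4})$. Exact eigenfunctions give only $4B/(\pi^2N)$, and a nugget costs $\sqrt2\,B\delta^{1/4}$, both to leading order.

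The repair in Theorem \ref{thm:geo} is small here. Supplementing the Legendre moments with the four numbers $g(0)$, $g'(0)$, $g(1)$ and $g'(1)$ makes the convergence geometric.

\section{Conclusions and Future Directions}\label{sec:final}

For a Mat\'ern process known on a segment, the polynomial Rayleigh--Ritz approximation of the pkGP variance has order exactly two at almost every location off the segment, whatever the smoothness. Graded pseudo-observations have a higher order once $\nu>1/2$, and functionals adapted to the endpoints converge geometrically.

These statements are asymptotic and concern a fixed prediction location. We do not claim that they are uniform as the location approaches $T_0$, and we have not studied quadrature or rounding errors. Polygonal boundaries are not covered, since corners need a separate analysis. It would also be of interest to remove the exceptional dilates from Theorem \ref{thm:general}, and to find the counterpart of the constant $(\nu+\frac12)^2$ for convex sets of higher dimension.

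\appendix
\section{Additional Proofs}

\subsection{Lemma \ref{lem:Z}}\label{app:Z}

\begin{proof}
Let $\zeta$ be any function in $C_c^{m+1}(\R)$. In Fourier variables, the operator $r\mapsto\Lambda_+^{-\sigma}(\zeta D^\sigma r)-\zeta r$ has integral kernel
$$\frac1{2\pi}\,\hat\zeta(\omega-\omega')\Big[\frac{(i\omega')^\sigma}{(\kappa+i\omega)^\sigma}-1\Big].$$
Put $\tau=(\kappa+|\omega-\omega'|)/|\kappa+i\omega|$. The bracket is $O(\tau)$ if $\tau\le\frac12$ and $O(\tau^\sigma)$ otherwise. In both cases it is at most $C(1+|\omega-\omega'|)^{\sigma+1}/(1+|\omega|)$. As $\zeta\in H^{\sigma+1}(\R)$, the operator is Hilbert--Schmidt on $L^2$.

In particular, $Z$ is bounded from $L^2(0,\infty)$ to $H^{-\sigma}(\R)$. Since $D^\sigma$ preserves supports of the form $[c,\infty)$, the distribution $Zr$ is supported in $I$, and it vanishes if $r$ is supported in $[1+\eta,\infty)$. Letting $\eta\downarrow0$ shows that $Zr$ depends only on $r|_I$.

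Suppose that $(r_j)$ concentrates. It is weakly null, so the compact operator above sends it to zero in norm. Also $\|\zeta r_j-r_j\|_2\to0$ when $\zeta(0)=1$. This proves the first limit, for every such $\zeta$.

For the second limit, choose $\zeta$ supported in $[-\frac13,\frac13]$ with $\zeta(0)=1$. By the first limit we may replace $\Lambda_+^\sigma r_j$ by $w_j=\zeta D^\sigma r_j$, which is weakly null and supported in $[0,\frac13]$. The function $k(|x-y|)$ is smooth near $[0,\frac13]\times[\frac23,1]$. Hence $k*w_j$ tends to zero in $C^m$ near the support of $w_j^\vee$, and $\langle w_j,w_j^\vee\rangle=w_j^\vee(k*w_j)\to0$.
\end{proof}

\subsection{Lemma \ref{lem:structure}}\label{app:structure}

\begin{proof}
Let $G=k*w_g$ and $a=m-\sigma\in(0,1]$. Then $u_g=\Lambda_-^\sigma G=(\kappa-D)^m\Lambda_-^{-a}G$. Since $G=g$ on $I$, for $0<x<1$ we have
\begin{equation}\label{eq:split}
\begin{split}
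\Gamma(a)\Lambda_-^{-a}G(x)={}&(1-x)^a\int_0^1\tau^{a-1}e^{-\kappa\tau(1-x)}g\big(x+\tau(1-x)\big)\,d\tau\\
&+\int_1^\infty(y-x)^{a-1}e^{-\kappa(y-x)}G(y)\,dy .
\end{split}
\end{equation}
Both terms are holomorphic in $\Omega'=\Omega\setminus[1,\infty)$, so $u_g|_{(0,1)}$ has a holomorphic extension $\tilde u$ to $\Omega'$. Differentiating \eqref{eq:split} at $0$ and using $\|G\|_2\le C\|g\|_{\cH(T_0)}\le C\|g\|_{C^m(I)}$ proves (a).

Next, $w_g=(\kappa+D)^m\Lambda_+^{-a}u_g$. On $(-\infty,1)$ this reads
\begin{equation}\label{eq:local}
w_g=(\kappa+D)^m(x_+^a\psi),\qquad\psi(x)=\frac1{\Gamma(a)}\int_0^1\tau^{a-1}e^{-\kappa\tau x}\,\tilde u\big((1-\tau)x\big)\,d\tau .
\end{equation}
The set $\Omega'$ is star-shaped about $0$, so $\psi$ is holomorphic there, and $\psi(0)=A_0(g)/\Gamma(a+1)$. Taylor expansion of $\psi$ gives
\begin{equation}\label{eq:expansion}
w_g-\sum_{0\le j<M}c_j\Phi_{j+1-\sigma}\in C^2(-\infty,1),\qquad c_0=A_0(g),
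\end{equation}
because $M>\sigma+2$. On $(-\infty,1)$, the distribution $Z\Phi_{j+1}=\zeta\Phi_{j+1-\sigma}$ equals $\Phi_{j+1-\sigma}$ plus a combination of the $\Phi_{l+1-\sigma}$ with $l>j$. Solving a triangular system, we find a polynomial $U_0$ with $U_0(0)=A_0(g)$ and $w_g-ZU_0\in C^2(-\infty,1)$. Moreover, $ZU_0\in C^2(0,\infty)$. Applying the same argument to $w_{g^\vee}=w_g^\vee$ proves (b).

By \eqref{eq:local}, the function $\phi_g=(x(1-x))^\sigma w_g$ on $(0,1)$ extends holomorphically to $\Omega\setminus[1,\infty)$. By reflection it also extends to $\Omega\setminus(-\infty,0]$. These sets cover $\Omega$ and their intersection is star-shaped about $\frac12$, so $\phi_g$ is holomorphic in $\Omega$.

For noninteger $b$, finite parts obey $Dx_+^b=bx_+^{b-1}$ and $x\,x_+^b=x_+^{b+1}$. So for noninteger $\sigma$, \eqref{eq:local} gives $w_g=\Psi\phi_g$ across $0$, and by reflection across $1$. Near $0$, the distribution $\Psi$ is a smooth multiple of $Z\Phi_1\in\cW$, and similarly near $1$. Thus $\Psi\in\cW$.
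\end{proof}

\subsection{Proposition \ref{prop:positive}}\label{app:positive}

\begin{proof}
The map $t\mapsto k_t\in C^m(I)$ is real analytic off $T_0$. By Lemma \ref{lem:structure}(a), so is $B(k_t)$. It suffices to show that this function is not identically zero on any component of $\R^d\setminus T_0$.

Take $t=-\tau\be$ with $\tau\downarrow0$. On the line, $k*w_{k_t}=k(\cdot,t)-k_0(\cdot,t)$, and $\Lambda_-^\sigma k(\cdot,t)=h_\sigma(\cdot+\tau)$. The function $k_0(\cdot,t)$ vanishes on $I$, so it contributes only through the second integral in \eqref{eq:split}. Hence
$$|A_0(k_t)-h_\sigma(\tau)|\le C\|k_0(\cdot,t)\|_{H^\sigma(\R)}=C\sup\{|v(-\tau)|:\|v\|_{H^\sigma(\R)}\le1,\ v|_I=0\},$$
with $C$ independent of $\tau$. By the Sobolev embedding and Taylor's theorem at $0$, the supremum is $O(\tau^\alpha)$ for every $\alpha<\nu$. Since $h_\sigma(\tau)\sim\tau^{\nu-1/2}/\Gamma(\sigma)$, we get $A_0(k_t)\ne0$ for small $\tau$. By symmetry, $A_1(k_t)\ne0$ at $t=(1+\tau)\be$. Every component contains points of one of these two kinds.
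\end{proof}

\subsection{Lemma \ref{lem:wiener}}\label{app:wiener}

\begin{proof}
Let $\mathbb H^2$ be the Hardy space of the right half-plane, which consists of the Laplace transforms of functions in $L^2(0,\infty)$. The outer function
$$Y(z)=\exp\Big(-\frac z\pi\int_0^\infty\frac{\log(1+\omega^{2\sigma})}{z^2+\omega^2}\,d\omega\Big)$$
satisfies $|Y|\le1$ and $|Y(i\omega)|^2=(1+|\omega|^{2\sigma})^{-1}$. As $x\downarrow0$,
$$\frac{1-Y(x)}{x}\to\frac1\pi\int_0^\infty\frac{\log(1+\omega^{2\sigma})}{\omega^2}\,d\omega=\frac1{\sin(\pi/2\sigma)} .$$
Since $|1-Y|^2+1-|Y|^2=2\,\mathrm{Re}(1-Y)$, the Poisson formula gives
\begin{equation}\label{eq:poisson}
\frac1{2\pi}\int_\R\frac{|1-Y(i\omega)|^2+|\omega|^{2\sigma}|Y(i\omega)|^2}{\omega^2+x^2}\,d\omega=\frac{1-Y(x)}x .
\end{equation}
Thus $(1-Y(z))/(z+x)$ stays bounded in $\mathbb H^2$ as $x\downarrow0$, and its limit $\tilde R=(1-Y)/z$ belongs to $\mathbb H^2$. The function $\tilde S=z^{\sigma-1}Y$ is outer with square integrable boundary values, so it also belongs to $\mathbb H^2$.

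Let $R$ and $S$ be the inverse Laplace transforms, which are real. The identity $z^\sigma\tilde R+\tilde S=z^{\sigma-1}$ gives the first assertion. Monotone convergence in \eqref{eq:poisson} gives the second.

Let $\tilde V$ be the Laplace transform of $V$. Then $\tilde V/Y\in\mathbb H^2$, since $Y$ is outer and $V\in H^\sigma(\R)$. On the imaginary axis $(1+|\omega|^{2\sigma})\overline Y=1/Y$, so
$$\int RV-\int SD^\sigma V=\frac1{2\pi}\int_\R\frac{1-(1+|\omega|^{2\sigma})\overline Y}{-i\omega}\,\tilde V\,d\omega=\frac1{2\pi}\int_\R\tilde R\,\frac{\tilde V}{Y}\,d\omega .$$
The integral of a product of two $\mathbb H^2$ functions over the axis is zero.
\end{proof}

\subsection{Theorem \ref{thm:points}}\label{app:points}

\begin{proof}
(a) We use the sampling inequality of \cite{ALT}, in the following scale invariant form. There are $c_\sigma,C_\sigma>0$ such that, if $v\in H^\sigma(\R)$ vanishes on a subset of an interval $J$ with fill distance $h\le c_\sigma|J|$, then $\|v\|_{L^2(J)}\le C_\sigma h^\sigma|v|_\sigma$. Here $|v|_\sigma$ is the homogeneous Sobolev seminorm.

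For $n^{-q}\le r\le1$, the design has fill distance at most $Cn^{-1}r^{1-1/q}$ in $[0,r]$. For large $n$ we may therefore choose a power of two $\epsilon\asymp n^{-q}$ so that the sampling inequality applies on $[0,r]$ whenever $\epsilon\le r\le1$. For $v$ as in \eqref{eq:dual} this gives
\begin{equation}\label{eq:sampling}
\|v\|_{L^2(0,r)}\le Cn^{-\sigma}r^{\sigma-\sigma/q},\qquad\epsilon\le r\le1 .
\end{equation}

Choose a smooth $\chi$ that equals $1$ on $(-\infty,\frac13]$, vanishes on $[\frac23,\infty)$, and satisfies $\chi+\chi^\vee=1$. By symmetry it suffices to bound $w_g(\chi v)$. Write
$$\chi(x)=\chi(x/\epsilon)+\sum_{r=2\epsilon,4\epsilon,\dots,1}\big(\chi(x/r)-\chi(2x/r)\big).$$
The term indexed by $r$ is supported in $[r/6,2r/3]$, where $|w_g|\le Cr^{-\sigma}$. By \eqref{eq:sampling} it contributes at most $Cn^{-\sigma}r^{1/2-\sigma/q}$. Since $q>2\sigma$, these contributions sum to $O(n^{-\sigma})$.

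For the remaining term, \eqref{eq:expansion} and homogeneity show that $\epsilon^\sigma\chi\,w_g(\epsilon\,\cdot)$ is bounded in $\cW$. By \eqref{eq:sampling} and scaling of the seminorm, $\|v(\epsilon\,\cdot)\|_{H^\sigma(0,1)}\le C\epsilon^{\sigma-1/2}$. Hence
$$|w_g(\chi(\cdot/\epsilon)v)|\le C\epsilon^{1-\sigma}\epsilon^{\sigma-1/2}=C\epsilon^{1/2}=O(n^{-\sigma}).$$
Now apply \eqref{eq:dual}.

(b) Choose a compact interval in $(0,1)$ on which $w_g$ is bounded away from zero, and divide it into $2N$ equal cells. At least $N$ cells have no point of $X$ in their interior. Let $v$ be the sum of rescaled copies of a fixed nonnegative smooth bump of height one, one in each of these cells. Then $v|_X=0$ and $|w_g(v)|\ge c$. Interpolating between $\|v\|_2\le C$ and $\|v\|_{H^m}\le CN^m$ gives $\|v\|_{H^\sigma}\le CN^\sigma$. The bound follows from \eqref{eq:dual}.

Now let $t$ be at distance $y>0$ from the line, and suppose that $\phi_{k_t}\equiv0$. Then $w_{k_t}$ is supported at the endpoints. On $(0,1)$, the function $k_t$ is thus a combination of derivatives of $k(x)$ and $k(1-x)$, so it continues holomorphically to the whole upper half-plane. But its continuation satisfies $k_t(t_1+i\tau)=k(\sqrt{y^2-\tau^2})$ for $0<\tau<y$. Analyticity at $\tau=y$ would make $k(r)$ an analytic function of $r^2$ at $0$. This is impossible, since the Fourier transform of $k$ decays only polynomially.

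(c) Let $h=1/(N-1)$. On $(0,h)$, applying $\Lambda_+^{-\sigma}$ to a combination of point masses at $X$ gives a multiple of $h_\sigma$. Therefore
$$E_X(g)\ge\min_c\int_0^h\big(u_g-c\,x^{\sigma-1}e^{-\kappa x}\big)^2dx
=h\Big(A_0(g)^2\min_c\int_0^1(1-cx^{\sigma-1})^2dx+o(1)\Big).$$
The last minimum is $(1-1/\sigma)^2$. The same bound holds with $A_1$ by reflection, and $\max\{A_0(g)^2,A_1(g)^2\}\ge B(g)/2$.
\end{proof}

\end{document}
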